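# A Short Proof of the α-Jensen-Shannon Generalization Error Bound via Linearity of the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**—Aminian, Masiha, Toni and Rodrigues bounded the expected generalization error of a learning algorithm by the α-Jensen-Shannon information between its output and each training sample. Their proof splits the error at an auxiliary distribution, estimates the two parts, and merges the estimates by an optimization. We show that the splitting and merging can be dropped. When the auxiliary distribution is a mixture, each part is an exact multiple of the whole error. The theorem then follows in a few lines from $1+x\le e^x$, with the same hypothesis and constant for every $0<\alpha<1$, and the argument also gives a sharper bound. We include short proofs of the companion bounds for a general auxiliary distribution and for Rényi and Sibson information, the last with a corrected hypothesis.

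**Index Terms**—Expected generalization error, α-Jensen-Shannon information, α-Rényi information, sub-Gaussian loss.

## I. Introduction

The generalization error of a learning algorithm can be controlled by the dependence between its input and its output. Russo and Zou [2] and Xu and Raginsky [3] measured this dependence by mutual information, and Bu *et al.* [4] measured it one sample at a time. Mutual information can be infinite, so Aminian, Toni and Rodrigues [5] replaced it by Jensen-Shannon information, which is always finite. Aminian *et al.* [1] developed this idea into the auxiliary distribution method. Their main bound [1, Theorem 2] is

$$|\overline{\mathrm{gen}}|\le\frac1n\sum_{i=1}^n\sqrt{\frac{2\sigma^2\,I^\alpha_{\mathrm{JS}}(W;Z_i)}{\alpha(1-\alpha)}},\qquad 0<\alpha<1 .$$

The proofs of this bound and its variants that we know of share one plan. They write the error as a sum of two differences, bound each by a KL divergence, and then convert the sum of the two bounds into a single Jensen-Shannon term. For $\alpha=1/2$, the conversion uses concavity of the square root [5]. For general weights, it uses two coupled multipliers, as in [1], in Jose and Simeone [6] for transfer learning, and in Omanwar *et al.* [7] for excess minimum risk.

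This note makes three contributions.

1. We prove the main bound without the conversion step (Theorem 2).
2. We show that either of the two KL terms in the Jensen-Shannon information already bounds the error by itself (Corollary 1).
3. We prove the other three generalization theorems of [1] from convexity of the exponential, and we show by an example that two points in their printed form need correction.

The ingredients are old. Lemma 1 is the easy half of the Donsker–Varadhan formula, and its sub-Gaussian consequence is the classical transportation lemma [8, Ch. 4]. The closest precedent for our use of the mixture is Melbourne [9, Theorem 3.2]. He bounds skew Jensen-Shannon divergences below by total variation, using Pinsker's inequality and the linear scaling of total variation along mixtures. Russo and Van Roy [10] similarly average Pinsker's inequality to bound the variance of a conditional mean by mutual information, and a sub-Gaussian version of such averaging appears in [11]. Our observation is that this device gives the theorem of [1] at full strength.

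For the Rényi bound we claim no new mechanism. Modak *et al.* [12] derived a bound of this type from a variational formula; see also [13] and [14, Proposition 2]. Jaiswal *et al.* [15, Lemma 8] obtain the underlying two-distribution estimate from Hölder's inequality, assuming absolute continuity. Our proof is a pointwise form of that argument and does not need this assumption.

## II. Problem Formulation

### A. Notations

Logarithms are natural, $0\log0=0$, and $\alpha\in(0,1)$ is fixed. We write $\mathbb E_T$ for expectation under a probability measure $T$. A bound containing an infinite divergence is read as $+\infty$.

### B. Framework of Statistical Learning

The training set $S=(Z_1,\dots,Z_n)$ has i.i.d. entries with law $\mu$, and an algorithm $P_{W|S}$ outputs $W$. For a measurable loss $\ell(w,z)\ge0$, put $L_\mu(w)=\mathbb E_\mu\,\ell(w,Z)$ and

$$\overline{\mathrm{gen}}=\mathbb E\Big[L_\mu(W)-\frac1n\sum_{i=1}^n\ell(W,Z_i)\Big].$$

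We abbreviate the product law, the joint law and their mixture by

$$P=P_W\otimes\mu,\qquad Q_i=P_{W,Z_i},\qquad M_i=\alpha P+(1-\alpha)Q_i .$$

As usual, the expected risks are taken to be finite, so $\ell$ is integrable under $P$ and each $Q_i$. (In Theorems 2 and 3 this follows from the hypotheses.) Then

$$\overline{\mathrm{gen}}=\frac1n\sum_{i=1}^n\Delta_i,\qquad \Delta_i=\mathbb E_P\,\ell-\mathbb E_{Q_i}\ell. \tag{1}$$

### C. Information Measures

If $T$ has density $r$ with respect to $R$, then $\mathrm{KL}(T\|R)=\mathbb E_R[r\log r]$. Otherwise $\mathrm{KL}(T\|R)=+\infty$. If $P,Q$ have densities $p,q$ with respect to a common measure, the Rényi divergence is

$$\mathrm R_\alpha(Q\|P)=\frac1{\alpha-1}\log\int q^\alpha p^{1-\alpha}. \tag{2}$$

The α-Jensen-Shannon, α-Rényi and Sibson informations are

$$\begin{aligned}
I^\alpha_{\mathrm{JS}}(W;Z_i)&=\alpha\,\mathrm{KL}(P\|M_i)+(1-\alpha)\,\mathrm{KL}(Q_i\|M_i),\\
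I^\alpha_{\mathrm R}(W;Z_i)&=\mathrm R_\alpha(Q_i\|P),\\
I^\alpha_{\mathrm S}(W;Z_i)&=\inf_\nu \mathrm R_\alpha(Q_i\|\nu\otimes\mu),
\end{aligned}$$

where $\nu$ ranges over distributions on the parameter space.

### D. Definitions

An $R$-integrable function $f$ is *$\sigma$-sub-Gaussian under $R$* if

$$\mathbb E_R\exp\big(t(f-\mathbb E_Rf)-t^2\sigma^2/2\big)\le1\qquad\text{for all }t\in\mathbb R .$$

In the proofs we take sub-Gaussian parameters to be positive. A zero parameter is covered by letting a positive one decrease to zero.

## III. Upper Bounds on the Expected Generalization Error

Theorems 1–4 are numbered as in [1]. No proof of these theorems relies on a cited result.

### A. α-Jensen-Shannon-based Upper Bound

**Lemma 1.** *Let $T,R$ be probability measures, and let $u$ be $T$-integrable with $\mathbb E_R\,e^u\le1$. Then $\mathbb E_T\,u\le\mathrm{KL}(T\|R)$.*

*Proof.* We may assume that the divergence is finite. With $r=dT/dR$,

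$$ru\le r\log r+e^u-r .$$

Where $r>0$, this is $1+x\le e^x$ at $x=u-\log r$, multiplied by $r$. Where $r=0$, it is trivial. Integrate against $R$ and use $\mathbb E_R\,r=1$. ∎

We first record the bound for a general auxiliary distribution. Its proof is the usual one, shortened. The main theorem does not use it.

**Theorem 1.** *Let $b_-<0<b_+$. For each $i$, let $\widehat P_i$ be a distribution under which $\ell$ has finite mean $m_i$ and, for both choices of sign,*

$$\log\mathbb E_{\widehat P_i}e^{\pm\lambda(\ell-m_i)}\le\psi_\pm(\lambda)<\infty\qquad(0<\lambda<|b_\pm|).$$

*Put $A_i=\mathrm{KL}(P\|\widehat P_i)$, $B_i=\mathrm{KL}(Q_i\|\widehat P_i)$ and $\psi_\pm^{\star-1}(x)=\inf_{0<\lambda<|b_\pm|}(x+\psi_\pm(\lambda))/\lambda$. Then*

$$\pm\,\overline{\mathrm{gen}}\le\frac1n\sum_{i=1}^n\big(\psi_\pm^{\star-1}(A_i)+\psi_\mp^{\star-1}(B_i)\big).$$

*Proof.* For $T\in\{P,Q_i\}$, apply Lemma 1 with $R=\widehat P_i$ and $u=\pm\lambda(\ell-m_i)-\psi_\pm(\lambda)$. Dividing by $\lambda$ and taking the infimum gives

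$$\pm(\mathbb E_T\ell-m_i)\le\psi_\pm^{\star-1}\big(\mathrm{KL}(T\|\widehat P_i)\big).$$

Add the inequalities for $P$ and $Q_i$ with opposite signs, and use (1). ∎

We now prove the main theorem.

**Theorem 2 (Main theorem).** *If $\ell$ is $\sigma$-sub-Gaussian under $M_i$ for every $i$, then*

$$|\overline{\mathrm{gen}}|\le\frac1n\sum_{i=1}^n\sqrt{\frac{2\sigma^2\,I^\alpha_{\mathrm{JS}}(W;Z_i)}{\alpha(1-\alpha)}} .$$

*Proof.* Fix $i$ and put $f=(\ell-\mathbb E_{M_i}\ell)/\sigma$. Since $\mathbb E_{M_i}\ell=\alpha\mathbb E_P\ell+(1-\alpha)\mathbb E_{Q_i}\ell$,

$$\mathbb E_Pf=(1-\alpha)\Delta_i/\sigma,\qquad \mathbb E_{Q_i}f=-\alpha\Delta_i/\sigma. \tag{3}$$

For $T\in\{P,Q_i\}$, let $t=\mathbb E_Tf$ and $u=tf-t^2/2$. Then $\mathbb E_Tu=t^2/2$, and $\mathbb E_{M_i}e^u\le1$ by hypothesis. Lemma 1 therefore gives

$$\mathrm{KL}(P\|M_i)\ge\frac{(1-\alpha)^2\Delta_i^2}{2\sigma^2},\qquad \mathrm{KL}(Q_i\|M_i)\ge\frac{\alpha^2\Delta_i^2}{2\sigma^2}. \tag{4}$$

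Insert these in the definition of $I^\alpha_{\mathrm{JS}}$. As $\alpha(1-\alpha)^2+(1-\alpha)\alpha^2=\alpha(1-\alpha)$,

$$I^\alpha_{\mathrm{JS}}(W;Z_i)\ge\frac{\alpha(1-\alpha)\Delta_i^2}{2\sigma^2}.$$

The claim follows from (1). ∎

The proof allows an unbounded loss and needs no absolute continuity between $P$ and $Q_i$. Keeping the better of the two inequalities in (4) gives the following.

**Corollary 1.** *Under the hypothesis of Theorem 2,*

$$|\overline{\mathrm{gen}}|\le\frac{\sigma\sqrt2}{n}\sum_{i=1}^n\min\left\{\frac{\sqrt{\mathrm{KL}(P\|M_i)}}{1-\alpha},\ \frac{\sqrt{\mathrm{KL}(Q_i\|M_i)}}{\alpha}\right\}.$$

### B. α-Rényi-based Upper Bound

The next two bounds need no auxiliary distribution. They are proved in the Appendix. In both, $v=\alpha\sigma^2+(1-\alpha)\gamma^2$.

**Theorem 3.** *If $\ell$ is $\sigma$-sub-Gaussian under $P$ and $\gamma$-sub-Gaussian under every $Q_i$, then*

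$$|\overline{\mathrm{gen}}|\le\frac1n\sum_{i=1}^n\sqrt{\frac{2v\,I^\alpha_{\mathrm R}(W;Z_i)}{\alpha}} .$$

**Theorem 4.** *Suppose that $\ell(w,\cdot)$ is $\sigma$-sub-Gaussian under $\mu$ for every $w$, and that the centered loss $\ell(w,z)-L_\mu(w)$ is $\gamma$-sub-Gaussian under every $Q_i$. Then*

$$|\overline{\mathrm{gen}}|\le\frac1n\sum_{i=1}^n\sqrt{\frac{2v\,I^\alpha_{\mathrm S}(W;Z_i)}{\alpha}} .$$

**Remark 1 (Differences from the printed statements).** Table I of [1] interchanges the exponents in (2). We use the standard convention, which is the one under which Theorem 3 tends to the mutual information bound as $\alpha\to1$, as [1] intends. Also, [1, Theorem 4] states its $\gamma$-hypothesis for $\ell$ itself, while its proof uses the centered loss. Section IV shows that both literal readings are false. Theorems 1 and 2 are unaffected.

### C. Comparison of Proofs

Fix $i$, and write $A=\mathrm{KL}(P\|M_i)$ and $B=\mathrm{KL}(Q_i\|M_i)$. Our proof and the earlier ones all use a change-of-measure estimate such as Lemma 1. They differ in what they do with it.

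The earlier proofs treat $\mathbb E_P\ell-\mathbb E_{M_i}\ell$ and $\mathbb E_{M_i}\ell-\mathbb E_{Q_i}\ell$ as unrelated quantities. They therefore need a second argument to reach $\alpha A+(1-\alpha)B$. In [1], that argument is Proposition 1, which couples two multipliers, treats each sign, and takes a discriminant. A KL identity (Lemma 2 there) then selects the mixture. Even in its most economical form, this route needs the triangle inequality followed by a weighted Cauchy–Schwarz inequality; at $\alpha=1/2$ this is the proof in [5].

The identity (3) replaces that whole second argument. It also loses less, since

$$\frac{|\Delta_i|}{\sigma\sqrt2}\le\min\Big\{\frac{\sqrt A}{1-\alpha},\frac{\sqrt B}{\alpha}\Big\}\le\sqrt A+\sqrt B\le\sqrt{\frac{\alpha A+(1-\alpha)B}{\alpha(1-\alpha)}} . \tag{5}$$

The first inequality is (4). The second holds because $\sqrt A+\sqrt B$ is the average of the two entries of the minimum with weights $1-\alpha$ and $\alpha$. The third is Cauchy–Schwarz. Thus Corollary 1 is at least as sharp as the sum of the two separate estimates, even before they are merged.

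## IV. Numerical Example

Let $n=1$, and let $Z$ be uniform on $\{0,1\}$. Using an independent coin, the algorithm outputs $W=Z$ with probability $\theta$ and $W=2$ otherwise. Take $\ell(w,z)=\mathbf 1\{w=1-z\}$.

The loss vanishes under $Q_1$, so $\overline{\mathrm{gen}}=\theta/2$. By Hoeffding's lemma [8, Lemma 2.2], a function with values in $[0,1]$ is $\tfrac12$-sub-Gaussian under every distribution, so we take $\sigma=1/2$.

*Corollary 1 can be strictly sharper.* For $\theta=1$ and $\alpha=1/2$, we have $A=\tfrac12\log\tfrac43$ and $B=\log\tfrac43$.

| Quantity | Value |
|---|---|
| True generalization error | $0.5$ |
| Corollary 1 | $\sqrt{\log(4/3)}\approx0.536$ |
| Mutual information bound $\sqrt{2\sigma^2I(W;Z)}$ [3] | $\sqrt{(\log2)/2}\approx0.589$ |
| Theorem 2 | $\sqrt{(3/2)\log(4/3)}\approx0.657$ |

*The corrections in Remark 1 are needed.* Take $\theta=1/2$. The uncentered loss is sub-Gaussian under $Q_1$ with $\gamma=0$. Either literal reading would therefore give

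$$\tfrac1{16}=\overline{\mathrm{gen}}^{\,2}\le J/2,$$

where $J$ is the corresponding information. Let $p,q$ be the mass functions of $P,Q_1$.

- With interchanged exponents, $\sum p^\alpha q^{1-\alpha}=(1+2^{-\alpha})/2\ge2^{-\alpha}$.
- For Sibson information, choose $\nu$ to be the point mass at $2$. The integral in (2) is then $2(1/4)^\alpha(1/2)^{1-\alpha}=2^{-\alpha}$.

In both cases $J\le\alpha\log2/(1-\alpha)$. At $\alpha=1/10$ this gives $J/2\le(\log2)/18<1/16$, a contradiction.

## V. Conclusion and Future Works

The mean of the loss under the mixture divides the interval between its means under $P$ and $Q_i$ in a known ratio. This reduces the α-Jensen-Shannon bound to one elementary change of measure, and it shows that the squared bound for each sample is a weighted average of two valid bounds.

The proof uses no special property of $P$ and $Q_i$, so it applies equally to a pair of training and test distributions. A natural next step is to find out how much the minimum in Corollary 1 gains in the settings of [6] and [7].

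## Appendix: Proofs of Section III-B

**Lemma 2.** *Let $P,Q$ be any two probability measures on the same space. Let $f$ be $\sigma$-sub-Gaussian under $P$ and $\gamma$-sub-Gaussian under $Q$. With $\Delta=\mathbb E_Pf-\mathbb E_Qf$ and $v=\alpha\sigma^2+(1-\alpha)\gamma^2$,*

$$\Delta^2\le\frac{2v}{\alpha}\,\mathrm R_\alpha(Q\|P).$$

*Proof.* Put $s=-\alpha\Delta/v$ and $t=(1-\alpha)\Delta/v$, and define

$$g=s(f-\mathbb E_Pf)-s^2\sigma^2/2,\qquad h=t(f-\mathbb E_Qf)-t^2\gamma^2/2 .$$

By hypothesis, $\mathbb E_Pe^g\le1$ and $\mathbb E_Qe^h\le1$. Since $(1-\alpha)s+\alpha t=0$, the function $f$ cancels from the weighted average:

$$(1-\alpha)g+\alpha h=\frac{\alpha(1-\alpha)\Delta^2}{v}-\frac{\alpha(1-\alpha)\Delta^2}{2v^2}\big(\alpha\sigma^2+(1-\alpha)\gamma^2\big)=\frac{\alpha(1-\alpha)\Delta^2}{2v}=:c .$$

Let $p,q$ be the densities of $P,Q$ with respect to $P+Q$. The weighted arithmetic–geometric mean inequality gives

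$$e^c\,q^\alpha p^{1-\alpha}=(qe^h)^\alpha(pe^g)^{1-\alpha}\le\alpha\,qe^h+(1-\alpha)\,pe^g .$$

The right side has integral at most $1$. By (2), $c\le(1-\alpha)\mathrm R_\alpha(Q\|P)$, which is the claim. ∎

*Proof of Theorem 3.* Apply Lemma 2 to $f=\ell$ and the pair $(P,Q_i)$, and use (1). ∎

*Proof of Theorem 4.* Let $f(w,z)=\ell(w,z)-L_\mu(w)$, and let $\nu$ be any distribution on the parameter space. Integrating the hypothesis on $\ell(w,\cdot)$ against $\nu$ shows that $f$ has mean zero and is $\sigma$-sub-Gaussian under $\nu\otimes\mu$. Also $\mathbb E_{Q_i}f=-\Delta_i$. Lemma 2 for the pair $(\nu\otimes\mu,Q_i)$ gives

$$\Delta_i^2\le\frac{2v}{\alpha}\,\mathrm R_\alpha(Q_i\|\nu\otimes\mu).$$

Take the infimum over $\nu$ and use (1). ∎
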